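\documentclass[11pt]{scrartcl}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{esint}
\usepackage{hyperref}
\usepackage[bottom=1.4in,right=1in,top=1in,left=1in]{geometry}

\newcommand{\abssec}[1]{\noindent\normalsize {\bfseries #1\quad }\ignorespaces}
\renewenvironment{abstract}{\abssec{Abstract}}{\par\vspace{.1in}}
\newenvironment{AMSMOS}{\abssec{AMS subject classification}}{\par\vspace{.1in}}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\NN{{\mathbb{N}}}
\def\ZZ{{\mathbb{Z}}}
\def\Om{\Omega}
\def\bOm{\overline{\Om}}
\def\DD{\mathcal D(\Omega)}
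\def\Aad{\mathfrak A_{ad}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Fractional $p$-Laplace equations with $p>2$ and control of the coefficient:
A mesh-independent solver for $sp<2$ and the optimality system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the fractional $p$-Laplace equation, with $0<s<1$ and $p>2$, on a bounded Lipschitz set. Its coefficient is measurable, lies between two positive constants, and serves as a control. We prove that one fixed orthonormal basis diagonalizes all linearizations of the equation, up to uniform constants, if and only if $sp<2$. In this range we obtain an explicit wavelet iteration, without regularization, whose linear rate of convergence is independent of the resolution, the load and the initial guess. We also obtain a two-sided error estimator and a rate optimal adaptive Galerkin method. For all $s$ we derive the first order optimality system of the control problem. For $sp\le 2$ we show that it is the limit of the optimality systems of the regularized problems of Antil and Warma, taken with a monotone, uniformly Lipschitz cut-off. For $sp>2$ the adjoint equation can have several solutions of finite energy. If in addition $s>\frac12$, the adjoint state can depend discontinuously on a square integrable load.
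\end{abstract}

\begin{AMSMOS}
35R11, 49K20, 65N12, 65T60, 46E35.
\end{AMSMOS}

\section{Introduction}

Fix a bounded Lipschitz open set $\Om\subset\RR^N$, exponents $0<s<1$ and $2<p<\infty$, and functions $f,\xi\in L^2(\Om)$. Antil and Warma \cite{AW} proposed to search for the coefficient of a nonlocal quasilinear equation by means of the {\bf optimal control problem (OCP)}
\begin{align}\label{Min}
\mbox{Minimize}\left\{\frac 12\int_{\Om}|u-\xi|^2\;dx+\int_{\RR^N}|\nabla \kappa|\right\},
\end{align}
where $u$ solves the {\bf state equation}
\begin{equation}\label{state}
\begin{cases}
(-\Delta)_{p}^s(\kappa,u)+u=f&\mbox{ in }\;\Om,\\
u=0&\mbox{ on }\;\RR^N\setminus\Om,
\end{cases}
\end{equation}
and $\kappa$ belongs to the set of {\bf admissible controls}
\begin{align}\label{ad}
\Aad:=\Big\{\kappa \mbox{ even}:\;\xi_1\le \kappa\le \xi_2\mbox{ a.e. in }\RR^N,\;\int_{\RR^N}|\nabla\kappa|<\infty\Big\}.
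\end{align}
The bounds satisfy $0<\alpha\le\xi_1\le\xi_2\le\beta$, and the operator is
\begin{align*}
(-\Delta)_{p}^s(\kappa,u)(x):=2\,\mbox{P.V.}\int_{\RR^N}\kappa(x-y)|u(x)-u(y)|^{p-2}\frac{u(x)-u(y)}{|x-y|^{N+sp}}\;dy.
\end{align*}
We have absorbed the normalizing constant into $\kappa$. We also measure the variation of $\kappa$ on $\RR^N$, where the operator evaluates it, whereas \cite{AW} measures it on $\Om$.

Both the solution of \eqref{state} and its optimization lead to the {\bf linearized energy}
\begin{align}\label{Q}
Q_u(v):=\int_{\RR^N}\int_{\RR^N}\frac{|u(x)-u(y)|^{p-2}\,|v(x)-v(y)|^2}{|x-y|^{N+sp}}\;dxdy .
\end{align}
The weight in \eqref{Q} vanishes whenever $u(x)=u(y)$, and it may be unbounded. For this reason Antil and Warma, following the treatment of the local $p$-Laplacian in \cite{CKL}, pass to a {\bf regularized optimal control problem (ROCP)} and study the convergence of its minimizers. They leave three questions open. In what sense is the operator degenerate? What is the first order optimality system of the {\bf OCP}? What is the limit of the optimality systems of the {\bf ROCP}?

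The answers that we obtain are governed by the product $sp$.
\begin{itemize}
\item If $sp<2$, a fixed wavelet basis diagonalizes $Q_u$ for {\em every} $u$ of finite energy, up to constants that do not depend on $u$. The diagonal entries are explicit sums of local oscillations of $u$. If $sp\ge2$, no orthonormal basis does this (Theorem~\ref{th-diag}).
\item If $sp<2$, the equation \eqref{state} can be solved without regularization by an explicit iteration on wavelet coefficients. Each step reduces the energy error by a factor that is independent of the resolution, of $f$ and of the initial guess. The energy error is equivalent to an explicit function of the residual, and the associated adaptive Galerkin method converges at the best possible algebraic rate (Theorem~\ref{th-solver}).
\item For all $s\in(0,1)$ and $p>2$, the tracking term in \eqref{Min} is Fr\'echet differentiable in $\kappa$, and local minimizers satisfy an optimality system. No nondegeneracy of the state is assumed (Theorem~\ref{th-kkt}).
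\item If $sp\le2$, smooth functions are dense in the space of functions of finite linearized energy. Stationary points of the {\bf ROCP}, with a monotone and uniformly Lipschitz cut-off, then converge along subsequences to stationary points of the {\bf OCP}, together with their adjoint states (Theorem~\ref{th-limit}). Density can fail for every $sp>2$. If moreover $s>\frac12$, it can fail for a state with $f\in L^2(\Om)$, and the adjoint state can be discontinuous in $f$ (Theorem~\ref{th-gap}).
\end{itemize}

The mechanism has no local counterpart. The integral $\int|\nabla u|^{p-2}|\nabla v|^2$ vanishes when $u$ and $v$ vary in different places. In contrast, if $u$ varies somewhere in a ball and $v$ varies somewhere in that ball, then there are pairs of points between which both vary. An inequality for four points (Lemma~\ref{lem-four}) quantifies this. It shows that $Q_u(v)$ only depends, up to constants, on the separate oscillations of $u$ and $v$ over balls.

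Let us compare with earlier work. For linear problems, preconditioning by multilevel norm equivalences is classical \cite{DK}. For the fractional Laplacian, that is $p=2$, see \cite{BNWX,FHMP}. Adaptive wavelet methods for nonlinear problems were developed in \cite{CDD}, under the hypothesis that the linearization is an isomorphism on a fixed Hilbert space. For the local $p$-Laplacian, measuring errors by the linearized energy goes back to \cite{BL}, and rate optimality of adaptive finite elements is proved in \cite{BDK}. Subspace correction methods for that equation are shown to converge sublinearly in \cite{TX}. Asymptotically linear convergence is shown in \cite{LP}, when the discrete solution has nonvanishing gradient and with a rate that depends on this solution. A priori finite element estimates for quasilinear fractional equations are given in \cite{BLN}. Coercivity of nonlocal forms whose kernels are nondegenerate on a fixed fraction of each ball is proved in \cite{CS}, and the weight in \eqref{Q} is studied in \cite{Nys} for positive fractional $p$-harmonic functions. Here $u$ is arbitrary, which is essential because the iterates of a solver satisfy no equation. We know of no earlier solver for \eqref{state}, $p>2$, with a uniform linear rate, and of no earlier derivation of the limiting optimality system announced in \cite{AW}.

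Several arguments below are adaptations. The proof of Theorem~\ref{th-kkt} uses the weighted space method of Casas and Fern\'andez \cite{CF}. The passage from a two-sided error estimator to rate optimality follows \cite{Dor,GHS}. That weighted problems can have several solutions because smooth functions are not dense is well known for local operators \cite{Zhi}.

Section~\ref{s:prelim} fixes the notation and section~\ref{s:main} contains the statements. The five theorems are proved in sections~\ref{s:diag}--\ref{s:gap}. In section~\ref{s:reg} we extend Theorem~\ref{th-kkt} to the regional operator and list what remains open.

\section{Notation and Preliminaries}\label{s:prelim}

We write
\[
q:=p-2>0,\qquad \sigma:=sp .
\]
Functions on $\Om$ are extended by zero. The inner product and norm of $L^2(\Om)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Up to the end of section~\ref{s:solver}, the constants hidden in $\lesssim$ and $\asymp$ depend only on $N,s,p,\Om,\alpha,\beta$ and the number $L$ of Theorem~\ref{th-wav}. Afterwards they may also depend on the functions that are fixed in the proof at hand.

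\subsection{The energy space and the state equation}

Set
\[
Du(x,y):=\frac{u(x)-u(y)}{|x-y|^s},\qquad d\mu:=\frac{dxdy}{|x-y|^N}.
\]
In integrals against $\mu$, a function such as $\kappa$ is evaluated at $x-y$. We let
\[
X:=W_0^{s,p}(\bOm)=\{u\in W^{s,p}(\RR^N):\;u=0\mbox{ a.e. outside }\Om\},\qquad \|u\|_X:=\|Du\|_{L^p(\mu)} .
\]
The space $\DD$ is dense in $X$, see \cite[Theorem 6]{FSV}. For $f\in X^*$, the weak solution of \eqref{state} is the unique minimizer in $X$ of
\[
E(v):=\frac1p\int\kappa|Dv|^p\,d\mu+\frac12\|v\|^2-\langle f,v\rangle .
\]
It is characterized by
\begin{align}\label{weak}
\int\kappa|Du|^{q}Du\,D\varphi\,d\mu+(u,\varphi)=\langle f,\varphi\rangle\qquad\forall\;\varphi\in X .
\end{align}
Since $\Om$ is bounded and Lipschitz,
\begin{align}\label{thick}
|B(y,r)\setminus\Om|\gtrsim r^N\qquad\mbox{for all } y\notin\Om\mbox{ and } r>0 .
\end{align}

\subsection{The linearized energy spaces}

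For $u\in X$ we have $Q_u(v)=\int|Du|^q|Dv|^2d\mu$. Define
\[
\|v\|_u^2:=\|v\|^2+Q_u(v),\qquad W_u:=\{v\in L^2(\Om):\;\|v\|_u<\infty\},\qquad H_u:=\overline{\DD}^{\,W_u}.
\]
By Fatou's lemma $W_u$ is a Hilbert space. H\"older's inequality gives $Q_u(v)\le\|u\|_X^q\|v\|_X^2$, so $X$ is a dense subspace of $H_u$. The form
\[
\mathcal A(v,\varphi):=(p-1)\int\kappa|Du|^qDv\,D\varphi\,d\mu+(v,\varphi)
\]
is an equivalent inner product on $W_u$. By homogeneity and compactness, for $a,b\in\RR$,
\begin{align}\label{elem}
\int_0^1|a+tb|^q\,dt\asymp\int_0^1(1-t)|a+tb|^q\,dt\asymp|a|^q+|b|^q .
\end{align}
Taylor's formula therefore yields
\begin{align}\label{breg}
E(u+v)-E(u)-E'(u)v\asymp\|v\|_u^2+\|v\|_X^p\qquad\forall\;u,v\in X .
\end{align}

\subsection{Wavelets on $\Om$}

We shall use the following consequence of \cite[Definitions 2.4 and 2.31, Theorem 2.33]{Tri}.

\begin{theorem}\label{th-wav}
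There are an orthonormal basis $\{\psi_\lambda\}_{\lambda\in\Lambda}\subset C_c^1(\Om)$ of $L^2(\Om)$, levels $|\lambda|\in\{0,1,2,\dots\}$, points $x_\lambda\in\Om$ and a number $L\ge\operatorname{diam}\Om$ with the following properties.
\begin{enumerate}
\item $\supp\psi_\lambda\subset B(x_\lambda,L2^{-|\lambda|})$ and $|\nabla\psi_\lambda|\le L\,2^{|\lambda|(N/2+1)}$.
\item A ball of radius $2^{-j}$ contains $x_\lambda$ for at most $L$ indices of level $j$.
\item $\int\psi_\lambda\,dx=0$ whenever $\dist(x_\lambda,\partial\Om)>L2^{-|\lambda|}$.
\end{enumerate}
\end{theorem}

We fix any such basis and write $v_\lambda:=(v,\psi_\lambda)$ and $B_{\lambda,i}:=B(x_\lambda,(L+2)2^{-i})$ for $i\in\ZZ$. The two families of weights that we need are
\begin{align}\label{weights}
w_\lambda(u):=\sum_{i=0}^{|\lambda|}2^{i\sigma}\fint_{B_{\lambda,i}}\fint_{B_{\lambda,i}}|u(x)-u(y)|^{q}\,dxdy,\qquad m_\lambda:=2^{|\lambda|(\sigma+Np/2-N)} .
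\end{align}

\section{The main results}\label{s:main}

\begin{assumption}\label{asump}
The following hypotheses are in force from now on.
\begin{enumerate}
\item $N\ge1$, $0<s<1$, $2<p<\infty$, and the open set $\Om\subset\RR^N$ is bounded and Lipschitz.
\item By a coefficient we mean an even measurable function $\kappa$ on $\RR^N$ with $\alpha\le\kappa\le\beta$.
\item The measurable bounds in \eqref{ad} satisfy $0<\alpha\le\xi_1\le\xi_2\le\beta$, and $\Aad$ is nonempty.
\end{enumerate}
\end{assumption}

\subsection{The linearized operator}

\begin{theorem}\label{th-diag}
\begin{enumerate}
\item Let $sp<2$. There is $C=C(N,s,p,\Om,L)$ such that for all $u\in X$ and $v\in L^2(\Om)$,
\begin{align}\label{diag}
C^{-1}\sum_{\lambda\in\Lambda} w_\lambda(u)\,v_\lambda^2\le Q_u(v)\le C\sum_{\lambda\in\Lambda} w_\lambda(u)\,v_\lambda^2 .
\end{align}
The left inequality also holds for $sp\ge2$.
\item Let $sp\ge2$. There is no orthonormal basis $\{e_i\}$ of $L^2(\Om)$ for which, with some weights $\omega_i(u)\in[0,\infty]$, the quantities $\|v\|_u^2$ and $\sum_i\omega_i(u)(v,e_i)^2$ are comparable uniformly in $u\in\DD$ and $v\in L^2(\Om)$.
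\end{enumerate}
\end{theorem}

\subsection{The solution of the state equation}

For a finite or infinite set $\Gamma\subset\Lambda$, let $X_\Gamma$ be the closed span of $\{\psi_\lambda\}_{\lambda\in\Gamma}$ in $X$. Let $u_\Gamma$ be the Galerkin solution, that is, the minimizer of $E$ on $X_\Gamma$. By Lemma~\ref{lem-X} below, $X_\Lambda=X$, so $u_\Lambda$ is the weak solution of \eqref{state}. For $u\in X$ define the residuals $r_\lambda(u):=-E'(u)\psi_\lambda$ and
\begin{align}\label{dl}
d_\lambda(u):=\sign r_\lambda(u)\cdot\min\left\{\frac{|r_\lambda(u)|}{1+w_\lambda(u)},\Big(\frac{|r_\lambda(u)|}{m_\lambda}\Big)^{\frac1{p-1}}\right\},\qquad \eta(u,\Gamma):=\sum_{\lambda\in\Gamma}r_\lambda(u)d_\lambda(u).
\end{align}

\begin{theorem}\label{th-solver}
Let $sp<2$. There is $C=C(N,s,p,\Om,L,\alpha,\beta)\ge1$ such that the following holds for every coefficient $\kappa$ and every $f\in X^*$.
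\begin{enumerate}
\item For every $\Gamma\subset\Lambda$ and $u\in X_\Gamma$,
\[
C^{-1}\eta(u,\Gamma)\le E(u)-E(u_\Gamma)\le C\eta(u,\Gamma).
\]
\item Let $\Gamma\subset\Lambda$, $u^0\in X_\Gamma$ and $0<\tau\le C^{-1}$. The iteration
\begin{align}\label{iter}
u^{k+1}:=u^k+\tau\sum_{\lambda\in\Gamma}d_\lambda(u^k)\psi_\lambda
\end{align}
is well defined in $X_\Gamma$ and satisfies
\[
C^{-1}\big(\|u^k-u_\Gamma\|_X^p+\|u^k-u_\Gamma\|^2\big)\le E(u^k)-E(u_\Gamma)\le\Big(1-\frac{\tau}{2C}\Big)^k\big(E(u^0)-E(u_\Gamma)\big).
\]
\item Let $0<\vartheta\le(2C^2)^{-1}$, $\Gamma_0:=\emptyset$ and $\Gamma_{k+1}:=\Gamma_k\cup\mathcal M_k$, where $\mathcal M_k$ is a set of least cardinality with $\eta(u_{\Gamma_k},\mathcal M_k)\ge\vartheta\,\eta(u_{\Gamma_k},\Lambda)$. Write $e(\Gamma):=E(u_\Gamma)-E(u_\Lambda)$. Then $e(\Gamma_{k+1})\le(1-\vartheta C^{-2})e(\Gamma_k)$. If, for some $K,\nu>0$,
\[
\inf_{\#\Gamma\le m}e(\Gamma)\le K(m+1)^{-\nu}\qquad\mbox{for all integers } m\ge0,
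\]
then $(\#\Gamma_k)^{\nu}e(\Gamma_k)\le C'K$ for all $k$, where $C'$ depends only on $C$, $\vartheta$ and $\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
{\em The iteration \eqref{iter} requires no linear solve and no line search. The theorem counts iterations and degrees of freedom. It does not bound the cost of evaluating the residuals. Its proof applies without change to measurable coefficients $\kappa(x,y)\in[\alpha,\beta]$.}
\end{remark}

\subsection{The optimal control problem}

Let $f,\xi\in L^2(\Om)$. For a coefficient $\kappa$ with state $u$, put $\mathbb J(\kappa):=\frac12\|u-\xi\|^2$. The {\bf adjoint state} is the unique $\zeta\in H_u$ such that
\begin{align}\label{adj}
\mathcal A(\zeta,\varphi)=(u-\xi,\varphi)\qquad\forall\;\varphi\in H_u ,
\end{align}
and the {\bf gradient} is
\begin{align}\label{grad}
G(z):=-\frac1{|z|^{N}}\int_{\RR^N}\big(|Du|^qDu\,D\zeta\big)(x,x-z)\,dx .
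\end{align}
It belongs to $L^1(\RR^N)$, because
\begin{align}\label{cs}
\int|Du|^{p-1}|D\varphi|\,d\mu\le\|u\|_X^{p/2}Q_u(\varphi)^{1/2}.
\end{align}

\begin{definition}
A control $\kappa\in\Aad$ is called stationary for the {\bf OCP} if
\begin{align}\label{vi}
\int_{\RR^N}G\,(\tilde\kappa-\kappa)\,dz+\int_{\RR^N}|\nabla\tilde\kappa|-\int_{\RR^N}|\nabla\kappa|\ge0\qquad\forall\;\tilde\kappa\in\Aad .
\end{align}
\end{definition}

The {\bf optimality system} consists of \eqref{weak}, \eqref{adj} and \eqref{vi}.

\begin{theorem}\label{th-kkt}
Let $0<s<1$ and $p>2$ be arbitrary. Then $\mathbb J$ is Fr\'echet differentiable at every coefficient with respect to the norm of $L^\infty(\RR^N)$, and $\mathbb J'(\kappa)h=\int Gh\,dz$ for even $h$. Every local minimizer of the {\bf OCP} with respect to this norm is stationary.
\end{theorem}

\subsection{The regularized optimal control problem}

Let $0<\varepsilon\le1$ and $n\in\NN$. As in \cite{AW,CKL}, let $\mathcal F_n\in C^1([0,\infty))$ satisfy $\mathcal F_n(t)=t$ for $t\le n^2$ and $\mathcal F_n(t)=n^2+1$ for $t\ge n^2+1$. We require in addition that
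\begin{align}\label{Fn}
\mathcal F_n'\ge0\quad\mbox{and}\quad\sup_n\|\mathcal F_n'\|_\infty<\infty .
\end{align}
One may take $\mathcal F_n(n^2+t)=n^2+t+t^2-t^3$ for $0\le t\le1$. The {\bf ROCP} is obtained by replacing $X$ with $Y:=W_0^{s,2}(\bOm)$ and the function $|t|^qt$ in \eqref{weak} with
\[
a(t):=\gamma(t)\,t,\qquad\gamma(t):=\big(\varepsilon+\mathcal F_n(t^2)\big)^{q/2}.
\]
Its state and adjoint state $u,\zeta\in Y$ are the solutions of
\begin{equation}\label{reg}
\begin{aligned}
\int\kappa\,a(Du)D\varphi\,d\mu+(u,\varphi)&=(f,\varphi),\\
\int\kappa\,a'(Du)D\zeta\,D\varphi\,d\mu+(\zeta,\varphi)&=(u-\xi,\varphi)
\end{aligned}
\qquad\forall\;\varphi\in Y.
\end{equation}
They exist and are unique since $a'$ lies between two positive constants. The gradient and stationarity are defined by \eqref{grad} and \eqref{vi}, with $a(Du)$ in place of $|Du|^qDu$. Local minimizers of the {\bf ROCP} are stationary, see Remark~\ref{rem-rocp}.

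\begin{theorem}\label{th-limit}
Let $sp\le2$.
\begin{enumerate}
\item $H_u=W_u$ for every $u\in X$.
\item If coefficients $\kappa_k$ converge a.e. to $\kappa$ and $f_k\to f$ in $L^2(\Om)$, then the states and adjoint states of the {\bf OCP} converge in $L^2(\Om)$, and the gradients converge in $L^1(\RR^N)$.
\item Assume \eqref{Fn}. Let $\varepsilon_k\to0$ and $n_k\to\infty$, and let $\kappa_k$ be stationary for the {\bf ROCP} with parameters $(\varepsilon_k,n_k)$. Then a subsequence converges a.e. to a control $\kappa$ that is stationary for the {\bf OCP}. Along this subsequence,
\[
(u_k,\zeta_k,G_k)\to(u,\zeta,G)\ \mbox{ in }L^2(\Om)\times L^2(\Om)\times L^1(\RR^N),\qquad\int_{\RR^N}|\nabla\kappa_k|\to\int_{\RR^N}|\nabla\kappa| .
\]
\end{enumerate}
\end{theorem}

No relation between $\varepsilon_k$ and $n_k$ is needed in (c). Our last result shows that the range in (a) is exact, and so is the range in (b) when $s>\frac12$.

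\begin{theorem}\label{th-gap}
Let $sp>2$ and let $\kappa$ be any coefficient.
\begin{enumerate}
\item There is $u\in X$ with $H_u\ne W_u$. For this $u$, equation \eqref{adj} has infinitely many solutions in $W_u$.
\item If $s>\frac12$, then $u$ can be chosen to be the state of a load $f\in L^2(\Om)$. Moreover, there are $\xi\in L^2(\Om)$ and loads $f_k\to f$ in $L^2(\Om)$ whose adjoint states do not converge to that of $f$, even weakly in $L^2(\Om)$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{th-diag}}\label{s:diag}

Let $u\in X$ and $v\in L^2(\Om)$. For a ball $B$ put
\[
U(B):=\fint_B\fint_B|u(y)-u(z)|^q\,dydz,\qquad V(B):=\fint_B\fint_B|v(y)-v(z)|^2\,dydz .
\]
For $j\in\ZZ$ let $B_j(x):=B(x,2^{-j})$, $U_j(x):=U(B_j(x))$, $V_j(x):=V(B_j(x))$ and
\[
I_j:=\int_{\RR^N}U_jV_j\,dx .
\]

\subsection{The linearized energy decouples}

\begin{lemma}\label{lem-four}
For every ball $B$,
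\[
U(B)V(B)\le6\cdot3^p\fint_B\fint_B|u(y)-u(z)|^q|v(y)-v(z)|^2\,dydz .
\]
\end{lemma}

\begin{proof}
We claim that for any four points,
\begin{align}\label{four}
|u(x_1)-u(x_2)|^q|v(x_3)-v(x_4)|^2\le3^p\sum_{i<j}|u(x_i)-u(x_j)|^q|v(x_i)-v(x_j)|^2 .
\end{align}
Form a graph on $\{1,2,3,4\}$ by joining $i$ and $j$ when $|u(x_i)-u(x_j)|<\frac13|u(x_1)-u(x_2)|$. A simple path has at most three edges, so there is no path from $1$ to $2$. The complement of a disconnected graph is connected. Hence the complement contains a path from $3$ to $4$ with at most three edges. One of its edges satisfies $|v(x_i)-v(x_j)|\ge\frac13|v(x_3)-v(x_4)|$, and this edge gives \eqref{four}. Now average \eqref{four} over $B^4$.
\end{proof}

For the converse we use the pointwise oscillations
\[
U_j^*(x):=\fint_{B_j(x)}|u(x)-u(y)|^q\,dy,\qquad V_j^*(x):=\fint_{B_j(x)}|v(x)-v(y)|^2\,dy .
\]

\begin{lemma}\label{lem-avg}
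For every ball $B$ and $j\in\ZZ$,
\begin{align}\label{super}
\int_{\{x:\,B_j(x)\subset B\}}(U_j+U_j^*)\,dx\lesssim|B|\,U(B),
\end{align}
and the same holds for $V$. Moreover, for $j\ge i$,
\begin{align}\label{mixed}
\int_{\RR^N}(U_j+U_j^*)V_i\,dx+\int_{\RR^N}(V_j+V_j^*)U_i\,dx\lesssim I_{i-1}.
\end{align}
\end{lemma}

\begin{proof}
There is a value $c$ of $u$ with $\int_B|u-c|^q\le|B|U(B)$. We have
\[
U_j(x)+U_j^*(x)\lesssim|u(x)-c|^q+\fint_{B_j(x)}|u-c|^q\,dy ,
\]
so \eqref{super} follows from Fubini's theorem. The proof for $V$ is the same. If $|x-x'|<2^{-i}$, then $B_j(x)\subset B_i(x)\subset B_{i-1}(x')$ and $V_i(x)\lesssim V_{i-1}(x')$. Therefore, by \eqref{super},
\[
\int(U_j+U_j^*)V_i\,dx\lesssim\int V_{i-1}(x')\fint_{B_i(x')}(U_j+U_j^*)\,dx\,dx'\lesssim I_{i-1}.
\]
The second integral in \eqref{mixed} is treated in the same way.
\end{proof}

\begin{proposition}[\bf Decoupling]\label{prop-dec}
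For every value of $\sigma$ we have $\sum_{j\in\ZZ}2^{j\sigma}I_j\lesssim Q_u(v)$. If $v\in C_c^1(\Om)$, then also $Q_u(v)\lesssim\sum_{j\in\ZZ}2^{j\sigma}I_j$.
\end{proposition}

\begin{proof}
Let
\[
J_j:=2^{jN}\iint_{|x-y|<2^{-j}}|u(x)-u(y)|^q|v(x)-v(y)|^2\,dxdy .
\]
Summing a geometric series gives $Q_u(v)\asymp\sum_j2^{j\sigma}J_j$. Lemma~\ref{lem-four} gives $I_j\lesssim J_{j-1}$, which proves the first assertion.

Let $|x-y|<2^{-j}$. Averaging over an intermediate point in $B_j(x)\cap B_j(y)$, we find $|u(x)-u(y)|^q\lesssim U_j^*(x)+U_j^*(y)$, and likewise for $v$. Put $T_j:=\int U_j^*V_j^*\,dx$. By \eqref{super} and \eqref{mixed},
\begin{align}\label{JT}
J_j\lesssim T_j+\int U_j^*(x)\fint_{B_j(x)}V_j^*\,dy\,dx\lesssim T_j+\int U_j^*V_{j-1}\,dx\lesssim T_j+I_{j-2}.
\end{align}
Fix $\theta>1$ with $\theta^2<\min\{2^\sigma,4\}$. Average the inequality
\[
|u(x)-u(y)|^q\le\theta|u(x)-u(z)|^q+C|u(z)-u(y)|^q
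\]
over $y\in B_j(x)$ and $z\in B_{j+1}(x)$. This gives $U_j^*\le\theta U_{j+1}^*+CU_j$. Similarly $V_j^*\le\theta V_{j+1}^*+CV_j$. Multiplying and using \eqref{mixed}, we get
\[
T_j\le\theta^2T_{j+1}+CI_{j-1}.
\]
For $v\in C_c^1(\Om)$ we have $T_j\lesssim4^{-j}\|\nabla v\|_\infty^2\int|u|^q$, so $\theta^{2j}T_j\to0$ as $j\to\infty$. Iteration yields $T_j\lesssim\sum_{i\ge j}\theta^{2(i-j)}I_{i-1}$. As $\theta^2<2^\sigma$, it follows that $\sum_j2^{j\sigma}T_j\lesssim\sum_j2^{j\sigma}I_j$. Together with \eqref{JT} this proves the second assertion.
\end{proof}

\subsection{The wavelet expansion}

\begin{proof}[\bf Proof of Theorem \ref{th-diag}]
{\bf Step 1}. We prove the left inequality in \eqref{diag}, for any $\sigma$. Let $k$ be the least integer with $2^k\ge L+3$. For $i\ge0$ and $x\in\RR^N$ let
\[
S_i(x):=\{\lambda:\;|\lambda|\ge i,\ |x_\lambda-x|<2^{-i}\},\qquad B:=B_{i-k}(x).
\]
For $\lambda\in S_i(x)$ we have $\supp\psi_\lambda\subset B_{\lambda,i}\subset B$ and $U(B_{\lambda,i})\lesssim U(B)$. We claim that
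\begin{align}\label{bessel}
\sum_{\lambda\in S_i(x)}v_\lambda^2\lesssim2^{-iN}V(B).
\end{align}
If all these wavelets have mean zero, apply Bessel's inequality to $(v-\fint_Bv)\mathbf 1_{B\cap\Om}$. Otherwise $B$ contains a ball of radius $2^{-i}$ centered on $\partial\Om$. By \eqref{thick}, $v$ then vanishes on a fixed fraction of $B$. So $\fint_B|v|^2\lesssim V(B)$, and we apply Bessel's inequality to $v\mathbf 1_B$. This proves \eqref{bessel}. Consequently
\[
\sum_{|\lambda|\ge i}U(B_{\lambda,i})v_\lambda^2\lesssim2^{iN}\int U_{i-k}(x)\sum_{\lambda\in S_i(x)}v_\lambda^2\,dx\lesssim I_{i-k}.
\]
Multiply by $2^{i\sigma}$, sum over $i\ge0$ and use Proposition~\ref{prop-dec}.

{\bf Step 2}. Let $\sigma<2$ and $\sigma':=(\sigma+2)/2$. By Fatou's lemma it suffices to prove the right inequality in \eqref{diag} for finite sums $v=\sum v_\lambda\psi_\lambda$. For $j\in\ZZ$ let $\Lambda_j(x)$ be the set of $\lambda$ such that $\supp\psi_\lambda$ meets $B_j(x)$. We use orthonormality for the levels $|\lambda|\ge j$ and the gradient bound for the others:
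\[
V_j(x)\lesssim2^{jN}\sum_{\lambda\in\Lambda_j(x),\,|\lambda|\ge j}v_\lambda^2+\Big(\sum_{\lambda\in\Lambda_j(x),\,|\lambda|<j}2^{|\lambda|-j}2^{|\lambda|N/2}|v_\lambda|\Big)^2 .
\]
The last sum has a bounded number of terms on each level. Since $\sigma'<2$, the Cauchy--Schwarz inequality bounds its square by a constant times
\[
\sum_{\lambda\in\Lambda_j(x),\,|\lambda|<j}2^{\sigma'(|\lambda|-j)}2^{|\lambda|N}v_\lambda^2 .
\]
If $\lambda\in\Lambda_j(x)$, then $B_j(x)\subset B_{\lambda,i}$ with $i=\min\{j,|\lambda|\}$. So \eqref{super} gives
\[
I_j\lesssim\sum_{|\lambda|\ge j}U(B_{\lambda,j})v_\lambda^2+\sum_{|\lambda|<j}2^{\sigma'(|\lambda|-j)}U(B_{\lambda,|\lambda|})v_\lambda^2 .
\]
The ball $B_{\lambda,0}$ contains $\Om$, and a fixed fraction of it lies outside $\Om$. Hence $U(B_{\lambda,j})\lesssim\int|u|^q\lesssim U(B_{\lambda,0})$ for $j<0$. Since $\sigma<\sigma'$, we obtain $\sum_j2^{j\sigma}I_j\lesssim\sum_\lambda w_\lambda(u)v_\lambda^2$. Proposition~\ref{prop-dec} completes the proof of (a).

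{\bf Step 3}. Let $\sigma\ge2$ and suppose that a basis as in (b) exists. Then each basis element $e$ satisfies
\begin{align}\label{absurd}
(v,e)^2\|e\|_u^2\le C\|v\|_u^2\qquad\forall\;u,v\in\DD .
\end{align}
The locally constant functions form a proper closed subspace of $L^2(\Om)$. So some $e$ is nonconstant on every neighborhood of some point of $\Om$. Choose a small ball $B$ around this point, $\chi\in\DD$ with $\chi=1$ on $B$, and $v\in\DD$ with $(v,e)\ne0$, in such a way that $\chi$ and $v$ have disjoint supports.

Let $u_k:=\chi\sin(kx_1)$. Only pairs with one point in each of the two supports contribute to $Q_{u_k}(v)$, so this quantity is bounded. On the other hand, $|\sin kx_1-\sin ky_1|^q$ converges weakly$^\star$ in $L^\infty(B\times B)$ to a constant $c>0$. Hence
\[
\liminf_{k\to\infty}Q_{u_k}(e)\ge c\int_B\int_B\frac{|e(x)-e(y)|^2}{|x-y|^{N+\sigma}}\,dxdy .
\]
For $\sigma\ge2$ this integral is finite only if $e$ is constant on $B$, see \cite{Bre}. This contradicts \eqref{absurd}.
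\end{proof}

\section{Proof of Theorem \ref{th-solver}}\label{s:solver}

The following description of $X$ is known, see \cite[Chapter 3]{Tri}. We include the short proof.

\begin{lemma}\label{lem-X}
For $v\in L^2(\Om)$ we have $\int|Dv|^pd\mu\asymp\sum_\lambda m_\lambda|v_\lambda|^p$. In particular, the wavelet expansion of $v\in X$ converges in $X$.
\end{lemma}

\begin{proof}
Let $|\lambda|=j$ and $B=B_{\lambda,j}$. Either $\psi_\lambda$ has mean zero or $v$ vanishes on a fixed fraction of $B$. In both cases
\[
m_\lambda|v_\lambda|^p\lesssim2^{j(N+\sigma)}\int_B\int_B|v(x)-v(y)|^p\,dxdy .
\]
Summation over $\lambda$ gives one inequality. For the other, let $v^j:=\sum_{|\lambda|=j}v_\lambda\psi_\lambda$ and $\rho_j^p:=\sum_{|\lambda|=j}m_\lambda|v_\lambda|^p$. By bounded overlap, $\|v^j\|_{L^p}+2^{-j}\|\nabla v^j\|_{L^p}\lesssim2^{-js}\rho_j$. So for $2^{-i-1}<|h|\le2^{-i}$,
\[
|h|^{-s}\|v(\cdot+h)-v\|_{L^p}\lesssim\sum_j\min\{2^{(i-j)s},2^{(j-i)(1-s)}\}\rho_j .
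\]
We conclude by Young's inequality for convolutions on $\ZZ$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-solver}]
Fix $u\in X_\Gamma$, omit it from the notation in \eqref{dl}, and let
\[
\Phi_\lambda(t):=(1+w_\lambda)t^2+m_\lambda|t|^p .
\]
By \eqref{breg}, Theorem~\ref{th-diag} and Lemma~\ref{lem-X}, there is $C_0\ge1$, independent of $u$, $f$ and $\kappa$, such that for all $v\in X$,
\begin{align}\label{key}
C_0^{-1}\sum_\lambda\Phi_\lambda(v_\lambda)\le E(u+v)-E(u)+\sum_\lambda r_\lambda v_\lambda\le C_0\sum_\lambda\Phi_\lambda(v_\lambda).
\end{align}
Clearly $\Phi_\lambda(\tau t)\le\tau^2\Phi_\lambda(t)$ for $0\le\tau\le1$. The definition of $d_\lambda$ gives
\begin{align}\label{young}
\Phi_\lambda(d_\lambda)\le2r_\lambda d_\lambda,\qquad r_\lambda t\le r_\lambda d_\lambda+\Phi_\lambda(t)\quad\forall\;t\in\RR .
\end{align}
For the second inequality, distinguish the cases $|t|\le|d_\lambda|$ and $|t|>|d_\lambda|$.

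{\bf Step 1}. By \eqref{young} with $t=v_\lambda/C_0$, we have $r_\lambda v_\lambda\le C_0r_\lambda d_\lambda+C_0^{-1}\Phi_\lambda(v_\lambda)$. Taking $v=u_\Gamma-u$ in \eqref{key}, we obtain
\begin{align}\label{rel}
E(u)-E(u_\Gamma)\le C_0\,\eta(u,\Gamma).
\end{align}
Next let $\tau\le(4C_0)^{-1}$ and let $\Gamma'\subset\Gamma$ be finite. By \eqref{key} and \eqref{young},
\begin{align}\label{desc}
E\Big(u+\tau\sum_{\lambda\in\Gamma'}d_\lambda\psi_\lambda\Big)\le E(u)-(\tau-2C_0\tau^2)\eta(u,\Gamma')\le E(u)-\frac\tau2\eta(u,\Gamma').
\end{align}
It follows that $\eta(u,\Gamma)\le8C_0(E(u)-E(u_\Gamma))$. This proves (a) for any $C\ge8C_0$.

In particular $\sum_{\lambda\in\Gamma} m_\lambda|d_\lambda|^p<\infty$. So the series in \eqref{iter} converges in $X$, and \eqref{desc} holds for $\Gamma'=\Gamma$. Combining \eqref{desc} with \eqref{rel} gives the right inequality in (b). The left one follows from \eqref{breg} at $u_\Gamma$, after enlarging $C$, because $E'(u_\Gamma)$ vanishes on $X_\Gamma$.

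{\bf Step 2}. We prove (c). Write $u_k:=u_{\Gamma_k}$ and $e_k:=e(\Gamma_k)$. We may assume $e_k>0$. By (a),
\[
e_k-e_{k+1}\ge C^{-1}\eta(u_k,\Gamma_{k+1})\ge C^{-1}\vartheta\,\eta(u_k,\Lambda)\ge C^{-2}\vartheta e_k .
\]
By hypothesis there is a set $\Gamma$ with $\#\Gamma\le(2K/e_k)^{1/\nu}$ and $e(\Gamma)\le e_k/2$. The residuals of $u_k$ vanish on $\Gamma_k$, so (a) gives
\[
C\eta(u_k,\Gamma)=C\eta(u_k,\Gamma\cup\Gamma_k)\ge e_k-e(\Gamma\cup\Gamma_k)\ge\frac{e_k}2\ge\frac{\eta(u_k,\Lambda)}{2C}.
\]
Thus $\Gamma$ competes with $\mathcal M_k$, and $\#\mathcal M_k\le(2K/e_k)^{1/\nu}$. Therefore
\[
\#\Gamma_k\le\sum_{i<k}\Big(\frac{2K}{e_i}\Big)^{1/\nu}\le\Big(\frac{2K}{e_k}\Big)^{1/\nu}\sum_{l\ge1}(1-\vartheta C^{-2})^{l/\nu},
\]
which is the assertion.
\end{proof}

\section{Proof of Theorem \ref{th-kkt}}\label{s:kkt}

Difference quotients of states belong to $X$ and turn out to be bounded in $H_u$. This is why no density result is needed in this section.

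\begin{proof}[\bf Proof of Theorem \ref{th-kkt}]
Let $t_k\downarrow0$ and let $h_k$ be even with $\|h_k\|_\infty\le1$. We may assume $t_k\le\alpha/2$. Let $u_k$ be the state of $\kappa+t_kh_k$, and put $v_k:=(u_k-u)/t_k$,
\[
A_k:=(p-1)(\kappa+t_kh_k)\int_0^1|Du+t\,D(u_k-u)|^q\,dt,\qquad A:=(p-1)\kappa|Du|^q .
\]
Subtracting the two state equations gives
\begin{align}\label{dq}
\int A_kDv_k\,D\varphi\,d\mu+(v_k,\varphi)=-\int h_k|Du|^qDu\,D\varphi\,d\mu\qquad\forall\;\varphi\in X.
\end{align}
By \eqref{elem}, $A_k\gtrsim|Du|^q+|D(u_k-u)|^q$. Taking $\varphi=v_k$ and using \eqref{cs}, we find
\[
\|v_k\|_u^2+t_k^{-2}\|u_k-u\|_X^p\lesssim\int A_k|Dv_k|^2d\mu+\|v_k\|^2\lesssim1 .
\]
Hence $u_k\to u$ in $X$, and $A_k\to A$ in $L^{p/q}(\mu)$. Since $|A_k-A|\lesssim A_k$, for each $\varphi\in X$ we have
\[
\Big|\int(A_k-A)Dv_k\,D\varphi\,d\mu\Big|^2\lesssim\int|A_k-A||D\varphi|^2d\mu\longrightarrow0 .
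\]
So \eqref{dq} implies
\[
\mathcal A(v_k,\varphi)+\int h_k|Du|^qDu\,D\varphi\,d\mu\longrightarrow0
\]
for $\varphi\in X$. These functionals of $\varphi$ are uniformly bounded on $H_u$, so the convergence also holds for $\varphi=\zeta$. As $v_k\in H_u$, equation \eqref{adj} now gives $(u-\xi,v_k)=\int Gh_k\,dz+o(1)$. Thus
\[
\mathbb J(\kappa+t_kh_k)-\mathbb J(\kappa)=t_k(u-\xi,v_k)+\frac{t_k^2}2\|v_k\|^2=t_k\int Gh_k\,dz+o(t_k).
\]
The sequences were arbitrary, so $\mathbb J$ is Fr\'echet differentiable at $\kappa$.

If $\kappa$ is a local minimizer, compare it with $\kappa+t(\tilde\kappa-\kappa)$, use the convexity of the total variation, divide by $t$ and let $t\downarrow0$. This gives \eqref{vi}.
\end{proof}

\begin{remark}\label{rem-rocp}
{\em The same proof applies to the {\bf ROCP}, with $Y$ in place of $X$ and $H_u$, and with $a'(t)$ in place of $(p-1)|t|^q$. There $A_k$ lies between two positive constants, $u_k\to u$ in $Y$, and $\int|A_k-A||D\varphi|^2d\mu\to0$ by dominated convergence.}
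\end{remark}

\section{Proof of Theorem \ref{th-limit}}\label{s:limit}

\subsection{Smooth functions are dense}

For $sp<2$, assertion (a) follows from Theorem~\ref{th-diag} by truncating the wavelet expansion. The argument below also covers $sp=2$.

\begin{proposition}\label{prop-HW}
If $\sigma\le2$ and $u\in X$, then $H_u=W_u$.
\end{proposition}

\begin{proof}
The space $H_u$ is weakly closed in $W_u$. Hence the $L^2$ limit of a bounded sequence in $H_u$ belongs to $H_u$. Truncation does not increase $\|\cdot\|_u$, so it suffices to consider a bounded $v\in W_u$. We use the notation of section~\ref{s:diag} for the pair $u,v$.

For $J\ge1$ let $\Om_J:=\{x:\dist(x,\RR^N\setminus\Om)>2^{1-J}\}$ and let $\varrho_J$ be a standard mollifier supported in $B_J(0)$. Then $v^J:=\varrho_J*(v\mathbf 1_{\Om_J})$ belongs to $\DD$ and converges to $v$ in $L^2(\Om)$. For $j\le J$ and $x\in\RR^N$ there is a constant $c$ with
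\[
\fint_{B_{j-1}(x)}|v\mathbf 1_{\Om_J}-c|^2\,dy\lesssim V_{j-3}(x).
\]
Indeed, if $\dist(x,\RR^N\setminus\Om)\ge2^{2-j}$, then $B_{j-1}(x)\subset\Om_J$ and we take the mean of $v$. Otherwise we take $c=0$ and use \eqref{thick}. It follows that the quantity $V_j$ formed with $v^J$ is $\lesssim V_{j-3}$ for $j\le J$. It also follows that $|\nabla v^J|^2\lesssim4^JV_{J-3}(x)$ on $B_J(x)$, so that this quantity is $\lesssim4^{J-j}V_{J-3}$ for $j>J$. Since $\sigma\le2$, Proposition~\ref{prop-dec} gives
\begin{align}\label{mol}
Q_u(v^J)\lesssim Q_u(v)+2^{J\sigma}\sum_{j>J}\int U_jV_{J-3}\,dx .
\end{align}
Each integral in \eqref{mol} is $\lesssim I_{J-4}$ by \eqref{mixed}. Since $v$ and $\Om$ are bounded, H\"older's inequality shows that it is also
\[
\lesssim\int U_j\,dx\lesssim\Big(2^{jN}\iint_{|y-z|<2^{1-j}}|u(y)-u(z)|^p\,dydz\Big)^{q/p}\lesssim2^{-jsq}.
\]
We use the first bound for $j\le pJ/q$ and the second for $j>pJ/q$. This yields
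\[
Q_u(v^J)\lesssim1+J\,2^{J\sigma}I_{J-4}.
\]
By Proposition~\ref{prop-dec}, $\sum_J2^{J\sigma}I_{J-4}<\infty$. So the right side is bounded along a subsequence, and $v\in H_u$.
\end{proof}

\subsection{Convergence of the states and adjoint states}

We treat (b) and (c) together. Let $\kappa_k$ be coefficients and let $f_k\to f$ in $L^2(\Om)$. Let either $\gamma_k(t)=(\varepsilon_k+\mathcal F_{n_k}(t^2))^{q/2}$ with $\varepsilon_k\to0$ and $n_k\to\infty$, or $\gamma_k(t)=|t|^q$ for all $k$. Put $a_k(t):=\gamma_k(t)t$, and let $u_k,\zeta_k,G_k$ be the corresponding state, adjoint state and gradient.

The functions $\gamma_k$ and $a_k'$ converge locally uniformly to $|t|^q$ and $(p-1)|t|^q$. By \eqref{Fn}, $\gamma_k$ is nondecreasing in $|t|$. Moreover $t^2\le2\mathcal F_n(t^2)$ wherever $\mathcal F_n'(t^2)\ne0$, so
\begin{align}\label{gam}
\gamma_k\le a_k'\lesssim\gamma_k\lesssim1+|t|^q .
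\end{align}
Define
\[
A_k:=\kappa_ka_k'(Du_k),\qquad F_k:=\big(\kappa_k\gamma_k(Du_k)\big)^{1/2}Du_k,\qquad Z_k:=A_k^{1/2}D\zeta_k .
\]
Testing the state equation with $u_k$ and the adjoint equation with $\zeta_k$ gives
\begin{align}\label{ener}
\|F_k\|_{L^2(\mu)}^2+\|u_k\|^2=(f_k,u_k),\qquad\|Z_k\|_{L^2(\mu)}^2+\|\zeta_k\|^2=(u_k-\xi,\zeta_k).
\end{align}
Hence the four norms are bounded. Since $|a_k(Du_k)D\zeta_k|\le\alpha^{-1}|F_kZ_k|$, so is $\|G_k\|_{L^1}$.

\begin{proposition}\label{prop-conv}
Let $\sigma$ be arbitrary and assume that $\kappa_k\to\kappa$ a.e. Let $u,\zeta,G$ belong to the {\bf OCP} with data $\kappa,f$, and let $A:=(p-1)\kappa|Du|^q$.
\begin{enumerate}
\item $u_k\to u$ in $L^2(\Om)$.
\item Every subsequence has a further subsequence along which $\zeta_k\rightharpoonup\bar\zeta$ in $L^2(\Om)$ and $Z_k\rightharpoonup A^{1/2}D\bar\zeta$ in $L^2(\mu)$, where $\bar\zeta\in W_u$ satisfies $\mathcal A(\bar\zeta,\varphi)=(u-\xi,\varphi)$ for all $\varphi\in H_u$.
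\item If $H_u=W_u$, then $\zeta_k\to\zeta$ in $L^2(\Om)$ and $G_k\to G$ in $L^1(\RR^N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The limits in (a) and (c) are unique, so we pass to subsequences freely. Below, $K$ is an arbitrary compact subset of $\{(x,y):x\ne y\}$. Note that $D$ is bounded from $L^2(\Om)$ to $L^2(K,\mu)$.

{\bf Step 1}. Let $P_k(t):=\int_0^ta_k$. The state $u_k$ minimizes
\[
E_k(v):=\int\kappa_kP_k(Dv)\,d\mu+\frac12\|v\|^2-(f_k,v).
\]
For $\varphi\in\DD$ we have $D\varphi\in L^2(\mu)\cap L^\infty(\mu)$, so $E_k(\varphi)\to E(\varphi)$ by \eqref{gam}. By density, $\limsup E_k(u_k)\le E(u)$.

Let $u_k\rightharpoonup\bar u$ in $L^2(\Om)$. On $K\cap\{|D\bar u|\le R\}$ integrate the convexity inequality
\[
P_k(Du_k)\ge P_k(D\bar u)+a_k(D\bar u)(Du_k-D\bar u)
\]
against $\kappa_k\,d\mu$. Let $k\to\infty$, and then let $K$ and $R$ increase. We get
\[
\liminf_{k\to\infty}\int\kappa_kP_k(Du_k)\,d\mu\ge\frac1p\int\kappa|D\bar u|^p\,d\mu .
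\]
Thus $\bar u\in X$ and $E(\bar u)\le\liminf E_k(u_k)\le\limsup E_k(u_k)\le E(u)$. Hence $\bar u=u$ and equality holds throughout. This forces $\|u_k\|\to\|u\|$, which proves (a).

We may now assume that $u_k\to u$ a.e. Then $A_k\to A$ and $F_k\to F:=\kappa^{1/2}|Du|^{q/2}Du$ a.e. By \eqref{ener} the norms of $F_k$ converge to that of $F$. Therefore $F_k\to F$ in $L^2(\mu)$.

{\bf Step 2}. Let $\zeta_k\rightharpoonup\bar\zeta$ in $L^2(\Om)$ and $Z_k\rightharpoonup Z$ in $L^2(\mu)$. Egorov's theorem, applied to $A_k$ on each $K$, shows that $Z=A^{1/2}D\bar\zeta$. In particular $\bar\zeta\in W_u$. For $\varphi\in\DD$, \eqref{gam} and the monotonicity of $\gamma_k$ give
\[
A_k|D\varphi|^2\lesssim\gamma_k(Du_k)|Du_k|^2+\gamma_k(D\varphi)|D\varphi|^2\lesssim F_k^2+|D\varphi|^2 .
\]
The right side converges in $L^1(\mu)$, so $A_k^{1/2}D\varphi\to A^{1/2}D\varphi$ in $L^2(\mu)$. We can therefore pass to the limit in
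\begin{align}\label{adjk}
\int Z_k\,A_k^{1/2}D\varphi\,d\mu+(\zeta_k,\varphi)=(u_k-\xi,\varphi).
\end{align}
This proves (b) for $\varphi\in\DD$, and then for $\varphi\in H_u$ by density.

{\bf Step 3}. If $H_u=W_u$, then $\bar\zeta=\zeta$. By \eqref{ener} and \eqref{adj},
\[
\|Z_k\|_{L^2(\mu)}^2+\|\zeta_k\|^2\to(u-\xi,\zeta)=\|Z\|_{L^2(\mu)}^2+\|\zeta\|^2 .
\]
So $\zeta_k$ and $Z_k$ converge strongly. Write $a_k(Du_k)D\zeta_k=\Theta_kF_kZ_k$, where $\Theta_k:=\kappa_k^{-1}(\gamma_k/a_k')^{1/2}(Du_k)$ and the quotient is read as $1/(p-1)$ in the unregularized case. The functions $\Theta_k$ are bounded by $\alpha^{-1}$. They converge a.e. on $\{F\ne0\}$ to $\Theta:=\kappa^{-1}(p-1)^{-1/2}$. Hence $\Theta_kF_k\to\Theta F$ in $L^2(\mu)$, and
\[
a_k(Du_k)D\zeta_k\to\Theta FZ=|Du|^qDu\,D\zeta\quad\mbox{in }L^1(\mu).
\]
By Fubini's theorem, $G_k\to G$ in $L^1(\RR^N)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-limit}]
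Assertions (a) and (b) follow from Propositions~\ref{prop-HW} and~\ref{prop-conv}. In (c), the gradients $G_k$ are bounded in $L^1(\RR^N)$. So \eqref{vi} for $\kappa_k$, with one fixed $\tilde\kappa$, bounds $\int|\nabla\kappa_k|$. By compactness in $BV_{loc}(\RR^N)$, a subsequence converges a.e. to some $\kappa\in\Aad$, and $\int|\nabla\kappa|\le\liminf\int|\nabla\kappa_k|$.

The two propositions give the convergence of $(u_k,\zeta_k,G_k)$. In particular $\int G_k(\tilde\kappa-\kappa_k)\,dz\to\int G(\tilde\kappa-\kappa)\,dz$, and \eqref{vi} passes to the limit. Finally, the choice $\tilde\kappa=\kappa$ in the inequality for $\kappa_k$ gives $\limsup\int|\nabla\kappa_k|\le\int|\nabla\kappa|$.
\end{proof}

\section{Proof of Theorem \ref{th-gap}}\label{s:gap}

Let $\sigma>2$. We construct a state that oscillates faster and faster near a hyperplane. Its amplitude is so small that a jump across the hyperplane has finite linearized energy. Its oscillation is so fast that this jump cannot be smoothed at bounded cost.

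Assume that $0\in\Om$, and let $\chi\in\DD$ equal $1$ on $B(0,4r)$ for some $r>0$. For a small $\delta>0$ put
\[
\omega:=\frac{\delta(\sigma-2)}2>0,\qquad b:=\frac{\sigma-1+\omega}{q},\qquad u(x):=\chi(x)\,|x_N|^b\sin\big(|x_N|^{-\delta}\big).
\]
We choose $\delta$ such that $2b>\sigma\delta$. Notice that $(\sigma-1)/q>\frac12$ if and only if $s>\frac12$. In that case we also require $b>\frac12+\sigma\delta$. Let $\theta:\RR\to[0,1]$ be smooth, zero near $0$ and equal to $1$ outside $(-1,1)$. Set $u_k:=\theta(kx_N)u\in\DD$.

\begin{lemma}\label{lem-load}
We have $u\in X$. If $s>\frac12$, then $u$ and $u_k$ are the states of loads $f,f_k\in L^2(\Om)$, and $f_k\to f$ in $L^2(\Om)$.
\end{lemma}

\begin{proof}
All estimates in this proof hold for $u$ and, uniformly, for $u_k$. Let $x\in\Om$ with $x_N\ne0$, and put $t:=\min\{|x_N|,1\}$ and $\ell:=t^{1+\delta}$. On $B(x,\ell/2)$ we have $|\nabla u|\lesssim t^b\ell^{-1}$ and $|\nabla^2u|\lesssim t^b\ell^{-2}$. For all $z$ we have $|u(x+z)|\lesssim\min\{t+|z|,1\}^b$. Splitting the integral at $|z|=\ell/2$, $t$ and $1$, we find
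\[
\int_{\RR^N}\frac{|u(x)-u(x+z)|^p}{|z|^{N+\sigma}}\,dz\lesssim1+t^{bp}\ell^{-\sigma}=1+t^{2b-1+\omega-\sigma\delta}.
\]
The right side is integrable over $\Om$, so $u\in X$.

Now let $\phi(a):=|a|^qa$ and $\Psi(x,z):=\phi(u(x)-u(x+z))+\phi(u(x)-u(x-z))$. Since $|\phi(a)+\phi(a')|\lesssim(|a|+|a'|)^q|a+a'|$, we have
\[
|\Psi(x,z)|\lesssim\begin{cases}t^{b(p-1)}(|z|/\ell)^p&\mbox{if }|z|<\ell/2,\\ \min\{t+|z|,1\}^{b(p-1)}&\mbox{otherwise.}\end{cases}
\]
The integral of this bound against $|z|^{-N-\sigma}dz$ is $\lesssim1+t^{b(p-1)}\ell^{-\sigma}=1+t^{b-1+\omega-\sigma\delta}$. For $s>\frac12$ this function of $x$ belongs to $L^2(\Om)$. Restrict the integral in \eqref{weak} to $|x-y|>\rho$, use that $\kappa$ is even, and let $\rho\downarrow0$. This shows that $u$ is the state of
\[
f(x):=u(x)+\int_{\RR^N}\frac{\kappa(z)\Psi(x,z)}{|z|^{N+\sigma}}\,dz ,
\]
and $f\in L^2(\Om)$. The same formula defines $f_k$, and $f_k\to f$ in $L^2(\Om)$ by dominated convergence.
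\end{proof}

\begin{lemma}\label{lem-jump}
There is a bounded linear functional $\mathcal T$ on $W_u$ that vanishes on $\DD$ and takes the value $2$ at every $v\in W_u$ that equals $\sign x_N$ on $B(0,4r)$.
\end{lemma}

\begin{proof}
For $x'\in\RR^{N-1}$ with $|x'|<r$ and $0<|t|\le t_0$, let $\ell=\ell(t):=|t|^{1+\delta}$ and $B_{x',t}:=B((x',t),\ell)$. If $N=1$, the variable $x'$ is absent. We take $t_0$ so small that $\ell\le|t|/2$ and $B_{x',t}\subset B(0,4r)$. Uniformly for $|y|\le1$,
\[
|t|^{-b}u\big((x',t)+\ell y\big)=\sin\big(|t|^{-\delta}-\delta y_N\sign t\big)+o(1)\qquad\mbox{as }t\to0 .
\]
The functions $\sin(c\pm\delta y_N)$, $c\in\RR$, form a compact family of nonconstant functions on the unit ball. After decreasing $t_0$ we therefore have
\begin{align}\label{low}
U(B_{x',t})\gtrsim|t|^{bq}.
\end{align}
Let $\varrho\in\mathcal D(B(0,1))$ have integral $1$. For $v\in W_u$ put
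\[
\bar v(t):=\fint_{|x'|<r}\int v(y)\,\ell^{-N}\varrho\Big(\frac{y-(x',t)}{\ell}\Big)\,dy\,dx',
\]
and let $g\in L^1(\RR^N)$ be the inner integral in \eqref{Q}, so that $\int g=Q_u(v)$. The $t$-derivative of the kernel in $\bar v$ is $O(\ell^{-N-1})$ and has integral zero in $y$. Together with Lemma~\ref{lem-four} and \eqref{low}, this gives
\begin{align*}
|\bar v'(t)|^2&\lesssim\ell^{-2}\fint_{|x'|<r} V(B_{x',t})\,dx'\lesssim|t|^{-bq}\ell^{\sigma-N-2}\fint_{|x'|<r}\int_{B_{x',t}}g\,dy\,dx'\\
&\lesssim|t|^{-bq}\ell^{\sigma-2}\;\frac1\ell\int_{|y_N-t|<\ell}g\,dy .
\end{align*}
Here $|t|^{-bq}\ell^{\sigma-2}=|t|^{\omega-1}$. Also, $|y_N-t|<\ell(t)$ implies $\ell(t)\asymp\ell(y_N)$. So Fubini's theorem yields
\[
\int_{0<|t|<t_0}|t|^{1-\omega}|\bar v'(t)|^2\,dt\lesssim Q_u(v).
\]
Since $\omega>0$, the Cauchy--Schwarz inequality gives $\int_{0<|t|<t_0}|\bar v'|\,dt\lesssim\|v\|_u$. Moreover $|\bar v(\pm t_0)|\lesssim\|v\|$. Hence the limits $\bar v(0\pm)$ exist, and $\mathcal Tv:=\bar v(0+)-\bar v(0-)$ has the required properties.
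\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-gap}]
(a) Let $\tilde\chi\in\DD$ equal $1$ near $\supp\chi$, and let $v:=\tilde\chi\sign x_N$. There is $c>0$ such that $v(y)=v(x)$ whenever $x\in\supp\chi$ and $|x-y|<c|x_N|$. Therefore
\begin{align}\label{dom}
Q_u(v)\lesssim\iint\frac{(|u(x)|^q+|u(y)|^q)\,|v(x)-v(y)|^2}{|x-y|^{N+\sigma}}\,dxdy\lesssim\int_\Om|x_N|^{\omega-1}\,dx<\infty .
\end{align}
By Lemma~\ref{lem-jump}, $v\in W_u\setminus H_u$. Let $w\ne0$ be the component of $v$ that is $\mathcal A$-orthogonal to $H_u$. Adding any multiple of $w$ to a solution of \eqref{adj} gives another one.

(b) Take $f$ and $f_k$ from Lemma~\ref{lem-load}, and let $\xi:=u-w$. For fixed $k$ and large $m$, the function $v-\theta(mx_N)v$ is supported at a fixed positive distance from $\supp u_k$. It tends to zero in $L^2(\Om)$ as $m\to\infty$, hence also in $W_{u_k}$. Since $\theta(mx_N)v\in\DD$, we conclude that $v\in H_{u_k}$. So \eqref{adjk} holds with $\varphi=v$.

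As $|u_k|\le|u|$, the bound \eqref{dom} and dominated convergence give $A_k^{1/2}Dv\to A^{1/2}Dv$ in $L^2(\mu)$. Consequently every limit $\bar\zeta$ in Proposition~\ref{prop-conv}(b) satisfies $\mathcal A(\bar\zeta,\varphi)=(w,\varphi)$ for $\varphi=v$, as well as for $\varphi\in H_u$. It follows that $\mathcal A(\bar\zeta,w)=\|w\|^2>0$. But $\mathcal A(\zeta,w)=0$, because $\zeta\in H_u$. Hence no subsequence of $\zeta_k$ converges weakly to $\zeta$.
\end{proof}

\section{The regional operator and open questions}\label{s:reg}

Theorem~\ref{th-kkt} also holds for the regional fractional $p$-Laplacian in the range $\frac12<s<1$ considered in \cite{AW}, with $p>2$. One restricts $\mu$ to $\Om\times\Om$, takes $X=W_0^{s,p}(\Om)$, and integrates over $\Om\cap(\Om+z)$ in \eqref{grad}. The proof in section~\ref{s:kkt} is unchanged. The proofs of Theorems~\ref{th-diag}(a), \ref{th-solver} and~\ref{th-limit} use the interaction with the exterior of $\Om$ through \eqref{thick}, and we do not claim these results for the regional operator.

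Two questions remain for the fractional operator. For $sp>2$, Proposition~\ref{prop-conv} shows that limits of the regularized adjoint states solve the adjoint equation in $W_u$. We do not know whether they can lie outside $H_u$ for a fixed load $f\in L^2(\Om)$, since in Theorem~\ref{th-gap} it is the load that varies. For $sp\ge2$, Theorem~\ref{th-diag}(b) excludes diagonalization in a fixed orthonormal basis. It leaves open the existence of a solver with a uniform rate whose basis adapts to the iterate.

\begin{thebibliography}{99}

\bibitem{AW} H.~Antil and M.~Warma, {\em Optimal control of the coefficient for fractional and regional fractional $p$-Laplace equations: Approximation and convergence}, arXiv:1612.08201, 2016.

\bibitem{BL} J.~W. Barrett and W.~B. Liu, {\em Finite element approximation of the $p$-Laplacian}, Math. Comp., 61 (1993), pp.~523--537.

\bibitem{BDK} L.~Belenki, L.~Diening and C.~Kreuzer, {\em Optimality of an adaptive finite element method for the $p$-Laplacian equation}, IMA J. Numer. Anal., 32 (2012), pp.~484--510.

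\bibitem{BLN} J.~P. Borthagaray, W.~Li and R.~H. Nochetto, {\em Quasi-linear fractional-order operators in Lipschitz domains}, SIAM J. Math. Anal., 56 (2024).

\bibitem{BNWX} J.~P. Borthagaray, R.~H. Nochetto, S.~Wu and J.~Xu, {\em Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains}, Math. Comp., 92 (2023).

\bibitem{Bre} H.~Brezis, {\em How to recognize constant functions. Connections with Sobolev spaces}, Russian Math. Surveys, 57 (2002), pp.~693--708.

\bibitem{CF} E.~Casas and L.~A. Fern\'andez, {\em Distributed control of systems governed by a general class of quasilinear elliptic equations}, J. Differential Equations, 104 (1993), pp.~20--47.

\bibitem{CKL} E.~Casas, P.~I. Kogut and G.~Leugering, {\em Approximation of optimal control problems in the coefficient for the $p$-Laplace equation. I. Convergence result}, SIAM J. Control Optim., 54 (2016), pp.~1406--1422.

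\bibitem{CS} J.~Chaker and L.~Silvestre, {\em Coercivity estimates for integro-differential operators}, Calc. Var. Partial Differential Equations, 59 (2020), Paper No.~106.

\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore, {\em Adaptive wavelet schemes for nonlinear variational problems}, SIAM J. Numer. Anal., 41 (2003), pp.~1785--1823.

\bibitem{DK} W.~Dahmen and A.~Kunoth, {\em Multilevel preconditioning}, Numer. Math., 63 (1992), pp.~315--344.

\bibitem{Dor} W.~D\"orfler, {\em A convergent adaptive algorithm for Poisson's equation}, SIAM J. Numer. Anal., 33 (1996), pp.~1106--1124.

\bibitem{FHMP} M.~Faustmann, P.~Hilbert, A.~Mira\c{c}i and D.~Praetorius, {\em Robust multigrid on adaptive meshes for the integral fractional Laplacian}, arXiv:2611.06577, 2026.

\bibitem{FSV} A.~Fiscella, R.~Servadei and E.~Valdinoci, {\em Density properties for fractional Sobolev spaces}, Ann. Acad. Sci. Fenn. Math., 40 (2015), pp.~235--253.

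\bibitem{GHS} T.~Gantumur, H.~Harbrecht and R.~Stevenson, {\em An optimal adaptive wavelet method without coarsening of the iterands}, Math. Comp., 76 (2007), pp.~615--629.

\bibitem{LP} Y.-J. Lee and J.~Park, {\em On the linear convergence of additive Schwarz methods for the $p$-Laplacian}, arXiv:2210.09183.

\bibitem{Nys} K.~Nystr\"om, {\em Boundary Harnack inequalities for the fractional $p$-Laplacian in Reifenberg flat domains}, arXiv:2610.21689, 2026.

\bibitem{TX} X.-C. Tai and J.~Xu, {\em Global and uniform convergence of subspace correction methods for some convex optimization problems}, Math. Comp., 71 (2002), pp.~105--124.

\bibitem{Tri} H.~Triebel, {\em Function Spaces and Wavelets on Domains}, EMS Tracts in Mathematics 7, European Mathematical Society, Z\"urich, 2008.

\bibitem{Zhi} V.~V. Zhikov, {\em Weighted Sobolev spaces}, Sb. Math., 189 (1998), pp.~1139--1170.

\end{thebibliography}

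\end{document}
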